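\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Gaussian kernels on Hilbert spaces: an elementary proof of integral strict positive definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof that the Gaussian kernel on a separable Hilbert space is integrally strictly positive definite with respect to all finite signed measures. Its main step is that a measure which is annihilated by convolution with a Gaussian density is also annihilated by the density with half the variance. The proof needs no moment generating functions, Fourier transforms, complex analysis or Stone--Weierstrass theorem. Known results on radial kernels and on kernels on Banach spaces follow.
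\end{abstract}

\section{Introduction}

Positive definite kernels allow one to compare probability distributions on very general spaces. A bounded measurable kernel $k$ turns a measure $\mu$ into the function $\int k(x,\cdot)\diff\mu(x)$, its kernel mean embedding. The distance between two embeddings is the maximum mean discrepancy, on which kernel two-sample tests are based \citep{Gretton2012}. In forecast evaluation, the same construction leads to kernel scores \citep{SteinwartZiegel2021}. In both settings, one wants the embedding to be injective. The kernel is called \emph{characteristic} if this is so on probability measures, and \emph{integrally strictly positive definite} if it is so on finite signed measures.

For functional data, the basic example is the Gaussian kernel on a separable Hilbert space. \citet{ChristmannSteinwart2010} treat its restrictions to compact sets; a short argument for that case, by the Stone--Weierstrass theorem, is given by \citet[Theorem 1]{Bouafia2026}. Without compactness, \citet{WynneDuncan2020} show that the kernel is characteristic, using Fourier transforms of Gaussian measures and a limit argument. \citet[Theorem 3.2]{Guella2020} obtains integral strict positive definiteness from a Stone--Weierstrass theorem for integrable functions. The simplest earlier proof that we know is due to \citet[Theorem 3.1]{ZGD2024}. They rewrite the embedding in terms of moment generating functions, project onto finite dimensional subspaces, and quote the uniqueness theorem for multivariate moment generating functions.

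The purpose of this note is to prove their theorem without a uniqueness or approximation theorem of this kind. Let $u_t$ be the convolution of a finite signed measure $\nu$ on $\R^d$ with the Gaussian density of variance $t$. Then
\[
\int u_{t/2}(y)^2 \diff y = \int u_t \diff\nu .
\]
Hence $u_1=0$ forces $u_{1/2}=u_{1/4}=\dots=0$, and in the limit $\nu=0$. Pythagoras' theorem carries this over to Hilbert spaces.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:Hilbert} contains the theorem, its proof and the extension to radial kernels. In Section \ref{sec:Banach}, we recall how results on other spaces follow, and in Section \ref{sec:discussion}, we compare the argument with the earlier one.

\section{Preliminaries}\label{sec:prelim}

\subsection{Kernel embeddings}

We write $\M(X)$ for the finite signed Borel measures on a topological space $X$, and $C_b(X)$ for the bounded continuous real functions. For a bounded measurable kernel $k$ on $X$ and $\mu\in\M(X)$, put
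\[
\Phi_k(\mu)(y) := \int_X k(x,y)\diff\mu(x), \qquad
I_k(\mu) := \int_X\int_X k(x,y)\diff\mu(x)\diff\mu(y).
\]
We say that $k$ is \emph{integrally strictly positive definite} with respect to $\M\subseteq\M(X)$ if $I_k(\mu)>0$ for every non-zero $\mu\in\M$. Since $I_k(\mu)$ is the squared norm of $\Phi_k(\mu)$ in the reproducing kernel Hilbert space of $k$, one has the standard fact that
\begin{equation}\label{eq:energy}
I_k(\mu)\ge 0, \quad\text{with equality only if } \Phi_k(\mu)=0.
\end{equation}
For the Gaussian kernel, we also derive \eqref{eq:energy} directly at the end of Section \ref{sec:Hilbert}.

On a metric space $X$, a measure $\mu\in\M(X)$ with $\int f\diff\mu=0$ for all $f\in C_b(X)$ is zero. Indeed, the functions $\exp(-n\operatorname{dist}(\cdot,C))$, $n \to \infty$, show that $\mu$ vanishes on every closed set $C$, and the closed sets are an intersection-stable generator of the Borel sets.

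\subsection{Gaussian densities}

All Hilbert spaces are real. On a Hilbert space $E$ of finite dimension $d\ge1$, with its Lebesgue measure, we consider the probability densities
\[
g_t(y) := (2\pi t)^{-d/2}\exp\big(-\|y\|^2/(2t)\big), \quad y\in E,\ t>0.
\]
Completing the square gives $g_{t/2}(y-x)\,g_{t/2}(y-x') = g_t(x-x')\,g_{t/4}\big(y-(x+x')/2\big)$, and therefore
\begin{equation}\label{eq:conv}
\int_E g_{t/2}(y-x)\,g_{t/2}(y-x')\diff y = g_t(x-x'), \quad x,x'\in E.
\end{equation}

\section{Gaussian and radial kernels on Hilbert spaces}\label{sec:Hilbert}

The following two statements are Theorem 3.1 and Corollary 3.2 of \citet{ZGD2024}.

\begin{theorem}\label{thm:main}
On any separable Hilbert space $H$, the kernel $k(x,y)=\exp(-\|x-y\|^2/2)$ satisfies $I_k(\mu)>0$ for all $\mu\in\M(H)\setminus\{0\}$.
\end{theorem}

Let $\Phi_\infty^+$ be the class of functions $\varphi(r)=\int_{[0,\infty)}e^{-sr}\diff\lambda(s)$, $r\ge0$, where $\lambda$ is a finite non-negative measure with $\lambda((0,\infty))>0$.

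\begin{corollary}\label{cor:radial}
For $\varphi\in\Phi_\infty^+$, the radial kernel $\varphi(\|x-y\|^2)$ on a separable Hilbert space $H$ is integrally strictly positive definite with respect to $\M(H)$.
\end{corollary}

We begin with the finite dimensional case. The statement is classical and is usually obtained by Fourier analysis, as are its analogues for other infinitely divisible densities \citep{NishiyamaFukumizu2016}. We borrow instead the familiar argument that a self-adjoint semigroup $(S_t)$ is injective because $\|S_{t/2}f\|^2=\langle S_tf,f\rangle$. It is a simple form of the logarithmic convexity method for backward uniqueness in the heat equation; see \citet[Section 2.3.4]{Evans2010}.

\begin{lemma}\label{lem:halving}
Let $E$ be a Hilbert space of finite dimension $d \ge 1$, let $\nu\in\M(E)$, and define
\[
u_t(y):=\int_E g_t(y-x)\diff\nu(x), \quad y\in E,\ t>0.
\]
If $u_1=0$, then $\nu=0$.
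\end{lemma}

\begin{proof}
By \eqref{eq:conv} and Fubini's theorem, which applies since $g_t$ is bounded and $\nu$ is finite,
\begin{equation}\label{eq:halving}
\int_E u_{t/2}(y)^2\diff y = \int_E\int_E g_t(x-x')\diff\nu(x')\diff\nu(x) = \int_E u_t\diff\nu .
\end{equation}
As $u_{t/2}$ is continuous, $u_t=0$ implies $u_{t/2}=0$. Thus $u_t=0$ for $t=1,1/2,1/4,\dots$. For $f\in C_b(E)$ and $t\to0$ along this sequence, dominated convergence gives
\[
0=\int_E f(y)\,u_t(y)\diff y=\int_E\int_E f(x+\sqrt t\,z)\,g_1(z)\diff z\diff\nu(x)\;\longrightarrow\;\int_E f\diff\nu .
\]
Hence $\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $H\neq\{0\}$. By \eqref{eq:energy}, we have to show that $\Phi_k(\mu)=0$ implies $\mu=0$. Let $E_n$ be the span of the first $n$ terms of a dense sequence of non-zero vectors in $H$. The orthogonal projections $\Pi_n$ onto $E_n$ satisfy $\Pi_nx\to x$ for all $x\in H$. Define $\nu_n\in\M(E_n)$ as the image under $\Pi_n$ of the measure $k(x,\Pi_nx)\diff\mu(x)$.

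For $y\in E_n$, Pythagoras' theorem says that $k(\Pi_nx,y)\,k(x,\Pi_nx)=k(x,y)$. Therefore,
\[
\int_{E_n} \exp(-\|y-z\|^2/2)\diff\nu_n(z)=\int_H k(x,y)\diff\mu(x)=0, \quad y\in E_n,
\]
and $\nu_n=0$ by Lemma \ref{lem:halving}. For $f\in C_b(H)$ and $n\to\infty$, dominated convergence gives
\[
0=\int_{E_n}f\diff\nu_n=\int_H f(\Pi_nx)\,k(x,\Pi_nx)\diff\mu(x)\;\longrightarrow\;\int_H f\diff\mu .
\]
Hence $\mu=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radial}]
Let $\mu\ne0$ and $J(s):=\int\int\exp(-s\|x-y\|^2)\diff\mu(x)\diff\mu(y)$. Then $J(0)=\mu(H)^2\ge0$. For $s>0$, Theorem \ref{thm:main} with the inner product $2s\langle\cdot,\cdot\rangle$ shows that $J(s)>0$. By Fubini's theorem, $\int\int\varphi(\|x-y\|^2)\diff\mu(x)\diff\mu(y)=\int J\diff\lambda>0$.
\end{proof}

Finally, we check \eqref{eq:energy} for the Gaussian kernel, so that neither its positive definiteness nor the theory of reproducing kernels has to be assumed. Take any $\mu\in\M(H)$ and define $\nu_n$ as above. Identity \eqref{eq:halving} holds for every finite signed measure. For $\nu_n$ and $t=1$, it shows that
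\[
0\le\int_H\int_H k(\Pi_nx,\Pi_nx')\,k(x,\Pi_nx)\,k(x',\Pi_nx')\diff\mu(x')\diff\mu(x).
\]
By dominated convergence, $I_k(\mu)\ge0$. Applying this to $\mu-c\,\delta_y$ with $c=\Phi_k(\mu)(y)$, we get $0\le I_k(\mu)-2c^2+c^2$. Thus $\Phi_k(\mu)(y)^2\le I_k(\mu)$ for all $y\in H$, which proves \eqref{eq:energy}.

\section{Kernels on Banach spaces and on sets of measures}\label{sec:Banach}

Results on other spaces follow by mapping them into a Hilbert space. This step is known; see \citet[Theorem 4.5]{Guella2020} and, for a measurable version, \citet[Proposition 5.2]{ZGD2024}.

\begin{proposition}\label{prop:transfer}
Let $T$ be a continuous injection from a Hausdorff space $X$ into a Hilbert space, which need not be separable, and let $\varphi\in\Phi_\infty^+$. Then $k(x,x'):=\varphi(\|T(x)-T(x')\|^2)$ is integrally strictly positive definite with respect to the finite signed Radon measures on $X$.
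\end{proposition}

\begin{proof}
Let $\mu\ne0$ be such a measure. It is concentrated on a $\sigma$-compact set, so we may assume that $X$ is $\sigma$-compact. Then the closed span $H$ of $T(X)$ is separable. By inner regularity, $\mu(K)\ne0$ for some compact $K$. The image of $\mu$ under $T$ gives mass $\mu(K)$ to the compact set $T(K)$, so it is a non-zero element of $\M(H)$. Corollary \ref{cor:radial}, applied to this measure, yields $I_k(\mu)>0$.
\end{proof}

For example, let $B$ be a Banach space and $\mathcal W$ a centered Radon Gaussian measure on the dual $B'$ with full support and covariance operator $A\in L(B'',B')$. Let $T(x)\in L^2(\mathcal W)$ be the function $x'\mapsto x'(x)$. The linear map $T$ is continuous because $\|T(x)\|^2=\langle Ax,x\rangle$, and injective because $\mathcal W$ has full support. Proposition \ref{prop:transfer} therefore applies to the kernel $\varphi(\langle A(x-y),x-y\rangle)$ on $B$. This is Theorem 4.1 of \citet{ZGD2024}, which is proved there by a separate Fourier argument. Their results on sets of measures use the Hilbert space theory only through Corollary \ref{cor:radial}, so they can be based on the present proof without further changes.

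\section{Discussion}\label{sec:discussion}

The approximation $\Pi_nx\to x$, combined with dominated convergence, is taken from the proof of Lemma 3.3 of \citet{ZGD2024}. The difference lies in the step that carries the difficulty. They multiply $\mu$ by $\exp(-\|x\|^2/2)$, which leads to the unbounded functions $\exp(\langle x,y\rangle)$, and then quote the uniqueness theorem for moment generating functions on $\R^d$. That theorem already contains the finite dimensional case of Theorem \ref{thm:main}. Its usual proof extends the moment generating function holomorphically, passes to the imaginary axis by the identity theorem, and then uses the uniqueness theorem for characteristic functions. A standard proof of the latter computes the Fourier transform of $g_t$, applies Parseval's relation, and ends with the same limit $t\to0$ as Lemma \ref{lem:halving}.

Here, the weight $\exp(-\|x-\Pi_nx\|^2/2)$ involves only the discarded coordinates, so the embedding remains a Gaussian convolution on $E_n$. The whole chain from the holomorphic extension to Parseval's relation is then replaced by the single line \eqref{eq:halving}. Beyond basic integration theory, the argument uses two properties of the Gaussian function: it factorizes over orthogonal subspaces, and it is the convolution square of a narrower Gaussian.

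\end{document}
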